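\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Randomized Runge--Kutta Type Discretization of Port-Hamiltonian Systems with an Exact Mean Energy Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we show that a Runge--Kutta method with one random parameter can satisfy the energy balance exactly in the mean for every $C^2$ Hamiltonian, although no fixed Runge--Kutta method satisfies it. This holds for constant structure and port matrices, constant input and sufficiently small steps. Two implicit stages suffice. With at most $16s^2$ stages every realization has order $2s$, and quadratic growth is necessary for tableaux that are affine in a uniform parameter and have fixed weights. No bounded random tableau that is one-stage, explicit, symplectic or countably valued has the property. For state-dependent matrices and nonlinear feedback we obtain the mean balance, at any order, from an extension that also uses first derivatives of these data. For positive definite, radially unbounded Hamiltonians, damping then stabilizes the discrete system globally with probability one, under a discrete observability condition and with a step size that may depend on the state.
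\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{ort-Hamiltonian} systems describe a device through the energy it stores and the power that crosses its ports \cite{vdS}. The balance between the two makes the system passive, so that it can be stabilized by feeding its output back as damping. A numerical method that is to stand in for the system should have a balance of its own.

Celledoni and H{\o}iseth \cite{CH} formulated such a discrete energy balance and derived a global stabilization theorem from it. They obtained the balance from discrete gradients, in particular from the averaged vector field (AVF) method \cite{QM} and its collocation extension \cite{CoHa}, which contain integrals of the gradient of the Hamiltonian $H$. Following \cite{EPRK}, they also proved that no Runge--Kutta method has the balance for general $H$, even for a constant input. The reason is that no quadrature rule is exact for all integrands.

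Several ways around this obstruction are known. One may use values of $H$ to build a discrete gradient \cite{Gon}, \cite{ME}. One may start from a method containing integrals \cite{GKT}, \cite{LMMS} and apply quadrature, which is exact for polynomials of bounded degree and otherwise leaves a small defect \cite{ABI}. The order of the defect can also be raised directly \cite{BKR}. Finally, one may solve a scalar equation for a parameter of the method at every step \cite{EQUIP}, \cite{RK}, where existence of the root is proved under nondegeneracy assumptions.

We ask whether the obstruction survives when the coefficients are drawn at random, independently of the problem. A random quadrature rule can be unbiased for every integrand, so the proof in \cite{CH} does not apply. Unbiasedness is not enough, however, because the variance of the step also changes the mean of a nonlinear $H$. Randomized Runge--Kutta methods have been studied for their accuracy and stability \cite{KW}, \cite{BP}, \cite{BM}, and random step sizes retain the polynomial invariants of the underlying method \cite{AG}. We know of no earlier random tableau that conserves the mean of every Hamiltonian. Yet there is a very simple one. Let $f=B\nabla H$, with $B$ constant and skew-symmetric and $H\in C^2$, and consider
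\begin{equation}\label{two}
Y=x_0+\theta h f(x_1),\qquad x_1=x_0+hf(Y).
\end{equation}
We will see that for all sufficiently small $h$
\[
\int_0^1H(x_1(\theta))\,d\theta=H(x_0),
\]
with no remainder term.

We extend this identity to the systems of \cite{CH}, with state-dependent matrices and nonlinear feedback of class $C^2$, and to methods that have order $2s$ for every $\theta$ on smooth problems. The stage equations contain $O(s^2)$ values of $\nabla H$. They contain no integrals and no values of $H$ or its Hessian. For constant matrices and input they define Runge--Kutta methods. In general they also use first derivatives of the matrices and of the feedback law. We prove that for general feedback, with outputs taken at the stages, Runge--Kutta methods do not suffice. A deterministic consequence of the identity is that some $\theta\in[0,1]$ gives the exact balance at each step, with no nondegeneracy assumption.

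The construction borrows from antithetic sampling \cite{HM} and from the adjoint equations of Runge--Kutta methods \cite{SS}. Obtaining an energy identity by differentiating along a family of implicit steps is an idea familiar from De Giorgi's variational interpolation for gradient flows \cite[Ch.~3]{AGS}.

Section~\ref{back} fixes the notation. Section~\ref{main} treats stabilization, the new methods and the lower bounds. Examples are worked out in Section~\ref{ex}, and Section~\ref{concl} concludes. The results on higher order are proved in the Appendix.

\section{Background Theory}\label{back}
We consider input-state-output port-Hamiltonian systems on $\R^m$,
\begin{equation}\label{PHS}
\dot x=B(x)\nabla H(x)+G(x)u(y),\qquad y=G(x)^T\nabla H(x),
\end{equation}
with $B(x)$ skew-symmetric. Throughout, $H$, $B$, $G$ and $u$ are of class $C^2$, and ``smooth'' means $C^\infty$.

\subsection{Passivity and Discrete Energy Balance}
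Define
\[
F(x,g):=B(x)g+G(x)\,u\big(G(x)^Tg\big),
\]
and write $F_x$, $F_g$ for its partial Jacobians. The vector field of \eqref{PHS} is $f(x)=F(x,\nabla H(x))$. By skew-symmetry,
\begin{equation}\label{power}
g^TF(x,g)=y^Tu(y)\qquad\text{for } y=G(x)^Tg .
\end{equation}
Hence $\dot H=y^Tu$. A step $x_0\mapsto x_1$ of size $h$, with output approximations $y_1,\dots,y_s$ and positive weights $b_j$ summing to one, has the \emph{defect}
\begin{equation}\label{defect}
D:=H(x_1)-H(x_0)-h\sum_{j=1}^s b_j\,y_j^Tu(y_j).
\end{equation}
The \emph{discrete energy balance} of \cite{CH} is the equation $D=0$.

\subsection{Collocation Methods}
Let $c_j$, $b_j$ be the nodes and weights of the $s$-point Gauss rule on $[0,1]$. Let $\ell_j$ be the Lagrange basis on these nodes and $L_j(t):=\int_0^t\ell_j$, so that $L_j(1)=b_j$. Given $v_1,\dots,v_s\in\R^m$, put
\begin{equation}\label{sigma}
\sigma(t):=x_0+h\sum_jL_j(t)v_j,\qquad X_j:=\sigma(c_j),\qquad x_1:=\sigma(1).
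\end{equation}
On these nodes, the collocation method of \cite[Appendix]{CH} is
\begin{equation}\label{coll}
v_j=F(X_j,\bar g_j),\qquad \bar g_j=\frac1{b_j}\int_0^1\ell_j(t)\nabla H(\sigma(t))\,dt .
\end{equation}
It has $D=0$ with $y_j=G(X_j)^T\bar g_j$. Our aim is to remove the integrals.

\section{Randomized Discrete Port-Hamiltonian Systems and Passivity Based Control}\label{main}

\subsection{Mean Energy Balance}
\begin{definition}
A family of steps from $x_0$, indexed by $\theta\in[0,1]$ and with $h$ and $b_j$ independent of $\theta$, satisfies the \emph{mean energy balance} if
\begin{equation}\label{MEB}
\int_0^1D(\theta)\,d\theta=0 .
\end{equation}
\end{definition}

The randomized method computes $x_{n+1}$ from $x_n$ with the parameter $\theta_n$, where the $\theta_n$ are independent and uniform on $[0,1]$. We first show that \eqref{MEB} is enough for passivity based control.

\begin{theorem}\label{stab}
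Let $H$ be positive definite and radially unbounded, and let $u=-\phi(y)$ with $y^T\phi(y)>0$ for $y\ne0$. Suppose that \eqref{MEB} holds at every $x_0$, that the step size $h(x_0)>0$ is continuous, and that $x_1$ and the $y_j$ are continuous in $(x_0,\theta)$. Then
\[
\mathbb{P}\Big(\sup_nH(x_n)\ge a\Big)\le \frac{H(x_0)}{a}\qquad\text{for all }a>0 .
\]
Suppose in addition that from every $x_0\neq0$ some finite sequence of parameters produces a nonzero output (discrete zero-state observability). Then $x_n\to0$ almost surely, for every $x_0$.
\end{theorem}
\begin{proof}
Let $\pi(x):=h(x)\int_0^1\sum_jb_jy_j^T\phi(y_j)\,d\theta$, where the $y_j$ belong to the step from $x$. This function is continuous and nonnegative, and
\[
\E[H(x_{n+1})\mid x_0,\dots,x_n]=H(x_n)-\pi(x_n).
\]
Thus $H(x_n)$ is a nonnegative supermartingale. The maximal inequality gives the first claim, and $H(x_n)$ converges almost surely to a finite limit $H_\infty$.

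Define $\Pi(x_0):=\sum_{n\ge0}\E\,\pi(x_n)\le H(x_0)$. The terms are continuous in $x_0$ and nonnegative, so $\Pi$ is lower semicontinuous. By observability and continuity in the parameters, $\Pi>0$ away from the origin. The Markov property gives $\E\,\Pi(x_n)=\sum_{k\ge n}\E\,\pi(x_k)\to0$. By Fatou's lemma, $\liminf\Pi(x_n)=0$ almost surely. On a path with $H_\infty>0$, the states eventually lie in the compact set $\{H_\infty/2\le H\le2H_\infty\}$, where $\Pi$ has a positive minimum. Hence $H_\infty=0$ almost surely, and so $x_n\to0$.
\end{proof}

\subsection{Sampled Discrete Gradient Methods}
We replace the curve $\sigma$ by an inscribed polygon and sample $\nabla H$ once for each edge. As $\theta$ increases, neighbouring samples traverse the polygon in opposite directions.

\begin{definition}
A \emph{zigzag} is a sequence of real numbers $t_0,\dots,t_N$ with $N$ odd, $t_0=0$ and $t_N=1$. The numbers need not be distinct, increasing or in $[0,1]$. Of the two numbers $t_{k-1},t_k$, let $\alpha_k$ be the one with even index and $\beta_k$ the one with odd index. Put
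\[
\eps_k:=(-1)^{k+1},\qquad \gamma_k:=t_k-t_{k-1}=\eps_k(\beta_k-\alpha_k).
\]
The zigzag has \emph{degree} $d$ if
\begin{equation}\label{err}
\mathcal{R}[P]:=\sum_{k=1}^N\gamma_kP(\alpha_k,\beta_k)-\int_0^1P(t,t)\,dt
\end{equation}
vanishes for all polynomials $P$ of total degree at most $d$.
\end{definition}

Since $N$ is odd, every function $\psi$ satisfies the telescoping identities
\begin{equation}\label{tele}
\sum_k\eps_k\psi(\alpha_k)=\psi(0),\qquad\sum_k\eps_k\psi(\beta_k)=\psi(1).
\end{equation}
The coefficients of the method are
\[
w_{kj}:=L_j(t_k)-L_j(t_{k-1}),\qquad\lambda_{kj}:=(1-\theta)L_j(\alpha_k)+\theta L_j(\beta_k).
\]
They satisfy
\begin{equation}\label{coef}
\lambda_{kj}=L_j(\alpha_k)+\theta\eps_kw_{kj},\qquad\sum_kw_{kj}=b_j,\qquad\sum_jw_{kj}=\gamma_k,\qquad\sum_k\eps_k\lambda_{kj}=\theta b_j .
\end{equation}
The unknowns are $v_j,\mu_j,\rho_j\in\R^m$ for $j=1,\dots,s$. With $\sigma$, $X_j$ and $x_1$ as in \eqref{sigma}, define
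\begin{equation}\label{samples}
\begin{aligned}
Y_k&:=x_0+h\sum_j\big(\lambda_{kj}v_j-\eps_kw_{kj}\rho_j\big),\\
g_j&:=\frac1{b_j}\sum_kw_{kj}\nabla H(Y_k),\\
\delta_j&:=\theta\nabla H(x_1)-\frac1{b_j}\sum_k\eps_k\lambda_{kj}\nabla H(Y_k).
\end{aligned}
\end{equation}
The method consists of the equations
\begin{align}
v_j&=F(X_j,g_j),\label{eqv}\\
\mu_j&=\delta_j+\frac h{b_j}\sum_ib_iL_j(c_i)F_x(X_i,g_i)^T\mu_i,\label{eqmu}\\
\rho_j&=F_g(X_j,g_j)^T\mu_j,\label{eqrho}
\end{align}
with outputs $y_j:=G(X_j)^Tg_j$. Equation \eqref{eqv} is \eqref{coll} with sampled gradients. The other two equations move the samples slightly off the polygon, which will compensate for the dependence of the polygon itself on $\theta$.

We need a condition under which these equations can be solved. Insert the right-hand side of \eqref{eqmu} into \eqref{eqrho}, and put $z=(v,\mu,\rho)$ and $\zeta=hz$. The system becomes
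\[
\zeta=h\,\Gamma(\zeta;x_0,\theta),
\]
where $\Gamma$ is $C^1$ and does not depend on $h$. We call $h$ \emph{admissible} at $x_0$ if there is $R\in(0,\infty]$ such that, for all $\theta\in[0,1]$, the map $h\Gamma$ takes the ball $|\zeta|\le R$ into itself and satisfies $\|h\,\partial_\zeta\Gamma\|\le\frac12$ there. The step is then defined by the unique fixed point in this ball, which is the limit of the iteration started at $\zeta=0$. Taking $R=1$, we see that every
\[
0<h\le h_*(x_0):=\frac12\Big(1+\max_{|\zeta|\le1,\ 0\le\theta\le1}\big(|\Gamma|+\|\partial_\zeta\Gamma\|\big)\Big)^{-1}
\]
is admissible. The function $h_*$ is continuous and positive. If $B$ and $G$ are constant, $u$ is affine and $\nabla^2H$ is bounded, then $\partial_\zeta\Gamma$ is bounded, and all sufficiently small $h$ are admissible at every $x_0$ simultaneously.

The $k$th iterate is within $2^{1-k}|h\Gamma(0;x_0,\theta)|$ of the fixed point. The step therefore depends continuously on $(x_0,h,\theta)$, and by the implicit function theorem it is $C^1$ in $\theta$. By \eqref{coef}, $g_j\to\nabla H(x_0)$ as $h\to0$, so the method and its outputs are consistent.

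\begin{theorem}\label{mean}
For every system \eqref{PHS}, every $s$, every zigzag and every admissible step size, the method \eqref{eqv}--\eqref{eqrho} satisfies the mean energy balance \eqref{MEB}.
\end{theorem}
\begin{proof}
We show that
\[
U(\theta):=\theta H(x_1)+(1-\theta)H(x_0)-\sum_k\eps_kH(Y_k)-h\sum_jb_j\,g_j^T\rho_j
\]
is a primitive of $D$ that vanishes at $0$ and $1$. Primes denote derivatives in $\theta$ along the solution. By \eqref{coef},
\[
x_1'=h\sum_jb_jv_j',\qquad\eps_kY_k'=h\sum_j\big(w_{kj}v_j+\eps_k\lambda_{kj}v_j'-w_{kj}\rho_j'\big).
\]
The definitions of $g_j$ and $\delta_j$ then give
\[
\theta\nabla H(x_1)^Tx_1'-\sum_k\eps_k\nabla H(Y_k)^TY_k'=h\sum_jb_j\big(\delta_j^Tv_j'-g_j^Tv_j+g_j^T\rho_j'\big).
\]
Since $g_j^Tv_j=y_j^Tu(y_j)$ by \eqref{power}, it follows that
\begin{equation}\label{Uprime}
U'=D+h\sum_jb_j\big(\delta_j^Tv_j'-\rho_j^Tg_j'\big).
\end{equation}
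Differentiating \eqref{eqv} gives
\[
v_i'=hF_x(X_i,g_i)\sum_jL_j(c_i)v_j'+F_g(X_i,g_i)g_i' .
\]
Multiply by $b_i\mu_i^T$, sum over $i$, and use \eqref{eqmu} and \eqref{eqrho}:
\[
\sum_jb_j\mu_j^Tv_j'=\sum_jb_j(\mu_j-\delta_j)^Tv_j'+\sum_jb_j\rho_j^Tg_j' .
\]
Thus the sum in \eqref{Uprime} vanishes, and $U'=D$.

Now let $\theta=0$. For any $v$, setting $\rho=0$ gives $Y_k=\sigma(\alpha_k)$. Then \eqref{tele}, with $\psi=L_j\,\nabla H(\sigma)$, gives $\delta_j=-L_j(0)\nabla H(x_0)/b_j=0$. The fixed point iteration therefore stays in the subspace $\mu=\rho=0$, and so does its limit. Applying \eqref{tele} with $\psi=H(\sigma)$, we get $U(0)=0$.

For $\theta=1$, setting $\rho=0$ gives $Y_k=\sigma(\beta_k)$ and $\delta_j=\nabla H(x_1)-L_j(1)\nabla H(x_1)/b_j=0$. Again $\mu=\rho=0$ at the solution, and \eqref{tele} gives $U(1)=0$.
\end{proof}

With any continuous admissible step size, such as $h_*$, the method thus meets the balance and continuity hypotheses of Theorem~\ref{stab}. Since $D$ is continuous in $\theta$, we also have the following.

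\begin{corollary}\label{root}
For every admissible step there is $\theta\in[0,1]$ such that the discrete energy balance $D=0$ holds exactly.
\end{corollary}

The next theorem, proved in the Appendix, shows that the mean balance is compatible with any order.

\begin{theorem}\label{order}
(a) For every $d\ge1$ there is a zigzag of degree $d$ with $N=4d(d+1)+1$.

(b) Let the data of \eqref{PHS} be smooth, let $x(t)$ be the solution with $x(0)=x_0$, and let the zigzag have degree $d\ge2s-1$. Then, uniformly for $\theta\in[0,1]$ and $x_0$ in compact sets,
\[
x_1-x(h)=O(h^{2s+1}),\qquad D=O(h^{d+2}).
\]
If moreover $H$ is a polynomial of degree at most $(d+1)/s$, then $D=0$ for every $\theta$.
\end{theorem}

In the setting of (b), the accumulated defect is a martingale. For fixed $h$, and stopped when the state leaves a given compact set, its root mean square after $n$ steps is $O(\sqrt n\,h^{d+2})$, in place of the worst-case bound $O(nh^{d+2})$. Because the estimates are uniform in $\theta$, choosing $\theta$ as in Corollary~\ref{root} also retains order $2s$. Computing that root does require values of $H$.

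\subsection{Mean Energy Balance and Runge--Kutta Methods}
The counterexample of \cite{CH} has constant $B$ and $G$, and its input takes a constant value. On such systems our methods are Runge--Kutta methods.

\begin{theorem}\label{RKthm}
If $B$, $G$ and $u$ are constant, then \eqref{eqv}--\eqref{eqrho} reduces to the Runge--Kutta method with the $N+1$ stages $Y_1,\dots,Y_N,x_1$ given by
\begin{equation}\label{RKform}
Y_k=x_0+h\sum_{l=1}^Na_{kl}f(Y_l)+\theta h\,\eps_k\gamma_kf(x_1),\qquad x_1=x_0+h\sum_{k=1}^N\gamma_kf(Y_k),
\end{equation}
where
\[
a_{kl}=\sum_j\frac{L_j(\alpha_k)w_{lj}-\eps_k\eps_l\,w_{kj}L_j(\alpha_l)}{b_j}.
\]
For admissible $h$ and uniform $\theta$ it satisfies
\begin{equation}\label{RKbal}
\E\,H(x_1)-H(x_0)=h\,\E\sum_k\gamma_k\,y(Y_k)^Tu .
\end{equation}
For each $s$ there is such a method with at most $16s^2$ stages that has classical order at least $2s$ for every $\theta$.
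\end{theorem}
\begin{proof}
Here $F_x=0$ and $F_g=B$, so $\mu_j=\delta_j$ and $\rho_j=-B\delta_j$. Using \eqref{coef} to account for the constant term $Gu$, we find
\[
v_j=\frac1{b_j}\sum_lw_{lj}f(Y_l),\qquad\rho_j=-\theta f(x_1)+\frac1{b_j}\sum_l\eps_l\lambda_{lj}f(Y_l).
\]
Insert these into \eqref{samples}. The coefficient of $hf(Y_l)$ in $Y_k$ is $\sum_j(\lambda_{kj}w_{lj}-\eps_k\eps_lw_{kj}\lambda_{lj})/b_j$. Its terms in $\theta$ cancel by \eqref{coef}, and \eqref{RKform} follows. Since $\sum_jb_jy_j=\sum_k\gamma_ky(Y_k)$, Theorem~\ref{mean} gives \eqref{RKbal}.

Take $d=2s-1$ in Theorem~\ref{order}. Then $N+1=16s^2-8s+2$, and the local error is $O(h^{2s+1})$ on all smooth canonical Hamiltonian systems. Any smooth equation $\dot q=k(q)$ is the first component of the canonical system with $H=p^Tk(q)$, and a Runge--Kutta method restricts to this component. So the classical order is at least $2s$.
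\end{proof}

\begin{example}\label{zz}
The zigzag $(0,1)$ with $s=1$ gives \eqref{two}. The zigzag $(0,\frac12,1,1)$ has degree one. With $s=1$ we have $Y_3=x_1$, and we obtain the second order method
\[
\begin{aligned}
Y_1&=x_0+\tfrac h2\big(f(Y_2)-(1-\theta)f(x_1)\big),\\
Y_2&=x_0+\tfrac h2\big(f(Y_1)+(1-\theta)f(x_1)\big),\\
x_1&=x_0+\tfrac h2\big(f(Y_1)+f(Y_2)\big).
\end{aligned}
\]
It is the trapezoidal rule for $\theta=0$ and the midpoint rule for $\theta=1$.

For order four take $s=2$ and the triple jump \cite{Yo} coefficient $a=1/(2-2^{1/3})$. The zigzag
\[
\big(0,\ \tfrac a2,\ a,\ \tfrac12,\ 1-a,\ 1-\tfrac a2,\ 1,\ 1\big)
\]
has degree three. Indeed, it consists of three bisected cells, of signed lengths $a$, $1-2a$, $a$. For cubic $P$, a cell of length $l$ and midpoint $c$ contributes $l^3\big(\frac18\partial_\alpha^2P-\frac1{24}(\partial_\alpha+\partial_\beta)^2P\big)(c,c)$ to \eqref{err}. This is $l^3$ times an affine function of $c$, and $\sum l^3=\sum l^3(c-\frac12)=0$. As $Y_7=x_1$, the method has seven distinct stages.
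\end{example}

\subsection{Lower Bounds}
A \emph{random Runge--Kutta method} is a random tableau with $S$ stages, matrix $A$, weights $\omega_i$ summing to one, and nodes $\tau_i=\sum_lA_{il}$. We require that its entries be bounded by a deterministic constant, and that its law be independent of the problem, the state and $h$. It is \emph{conservative in the mean} if, for every smooth $H(q,p)$ on $\R^2$ with bounded Hessian, it gives $\E\,H(x_1)=H(x_0)$ on the system $\dot q=H_p$, $\dot p=-H_q$, for all $x_0$ and all $h$ below a threshold depending on $H$. The methods \eqref{RKform} have this property.

\begin{theorem}\label{lower}
Let a random Runge--Kutta method be conservative in the mean. Then:
\begin{enumerate}
\item Its law is not concentrated on a countable set.
\item It has at least two stages, and it is not almost surely explicit.
\item It is not almost surely symplectic.
\item If the weights are fixed, $A=A_0+\theta A_1$ with $\theta$ uniform on $[0,1]$, and every member has order at least $2s$, then $S\ge s(s+1)/2$.
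\end{enumerate}
\end{theorem}
\begin{proof}
We use the test problem of \cite{EPRK}, \cite{CH}. For an integer $r\ge0$, let $H_r$ be smooth, equal to $p-q^{r+1}/(r+1)$ near the origin, and equal to $|x|^2/2$ outside a compact set. For $x_0=0$ and small $h$,
\begin{equation}\label{eta}
H_r(x_1)=h^{r+1}\eta_r,\qquad\eta_r:=\sum_i\omega_i\tau_i^r-\frac1{r+1}.
\end{equation}
No tableau has $\eta_r=0$ for all $r$, since $\prod_i(t-\tau_i)^2$ has positive integral. By hypothesis, however, $\E\,\eta_r=0$ for all $r$. Define a compactly supported signed measure $\nu$ by $\int\psi\,d\nu=\E\sum_i\omega_i\psi(\tau_i)$. By the Weierstrass approximation theorem, $\nu$ is Lebesgue measure on $[0,1]$.

1) A law concentrated on a countable set would make $\nu$ purely atomic.

2) If $S=1$, then $\omega_1=1$ and $\tau=\tau_1$ is uniform on $[0,1]$. This is the implicit random-point method of \cite{BP}. For $H=|x|^2/2$ it multiplies the mean energy by
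\[
\int_0^1\frac{1+(1-\tau)^2h^2}{1+\tau^2h^2}\,d\tau=1+\frac{h^4}6+O(h^6)\ne1 .
\]
An explicit method multiplies it by $\E|Q(\mathrm{i}h)|^2$, where $Q(\xi)=1+\xi+\cdots$ is the random stability polynomial. Let $e\ge1$ be the largest index whose coefficient $Q_e$ is not almost surely zero. The factor is a polynomial in $h$ with leading term $\E[Q_e^2]h^{2e}$, so it is not identically one.

3) Take $H=H_r$. For small $h$ the step is the identity plus a contraction, hence a diffeomorphism of $\R^2$. If it preserves area almost surely, then
\[
\int_{\R^2}\Big(\E\exp(-H_r(x_1))-\exp(-H_r(x_0))\Big)\,dx_0=0 .
\]
The integrand is continuous, and nonnegative by Jensen's inequality, so it vanishes everywhere. Strict convexity at $x_0=0$ gives $\eta_r=0$ almost surely. This holds for every $r$, which is impossible.

4) Write $\tau_i=(1-\theta)\alpha_i+\theta\beta_i$. The order conditions give $\eta_r=0$ for all $\theta$ and all $r<2s$. Comparing coefficients in the basis $(1-\theta)^{r-l}\theta^l$, $0\le l\le r$, we get
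\begin{equation}\label{cub}
\sum_i\omega_iP(\alpha_i,\beta_i)=\int_0^1P(t,t)\,dt\qquad\text{whenever }\deg P<2s .
\end{equation}
The stages with $\alpha_i=\beta_i$ make up the atomic part of $\nu$, which is zero. Their weights therefore cancel at each node, and we may delete them from \eqref{cub}.

The polynomials of degree less than $s$ form a space of dimension $s(s+1)/2$. If fewer points than this remain, some nonzero polynomial of degree less than $s$ vanishes at all of them. Let $P$ be one of minimal degree. Applying \eqref{cub} to $P^2$ gives $P(t,t)\equiv0$, so $P=(\beta-\alpha)P_1$. The remaining points lie off the diagonal, so $P_1$ vanishes at them too. This contradicts minimality.
\end{proof}

Part 3) is in the spirit of the theorem of Ge and Marsden \cite{GM}, and part 4) adapts the classical dimension count for cubature formulas \cite{St}. Together with Theorem~\ref{RKthm}, they show what can be expected: two is the least number of stages, and in the class of part 4) the least number for order $2s$ lies between $s(s+1)/2$ and $16s^2$.

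Finally, \eqref{RKbal} cannot be extended to general feedback by applying a Runge--Kutta method to the closed loop. In this form the obstruction of \cite{CH} survives averaging.

\begin{proposition}\label{closed}
No random Runge--Kutta method, with stages $Y_i$ and any bounded random weights $\tilde\omega_i$ drawn with the tableau, satisfies
\[
\E\,H(x_1)-H(x_0)=h\,\E\sum_i\tilde\omega_i\,y(Y_i)^Tu\big(y(Y_i)\big)
\]
for all smooth systems \eqref{PHS}, all $x_0$ and all sufficiently small $h$. This remains true if we require $B=0$, $G=I$, $H$ strongly convex and $y^Tu(y)<0$ for $y\ne0$.
\end{proposition}
\begin{proof}
Fix $r$, and let $x^*=(1,0)^T$. On a small closed disc about the origin, both vector fields $(1,q^r)^T$ and $x^*-x$ have negative inner product with $x-x^*$. A convex combination with a cutoff gives a smooth $f$, equal to the first near the origin and to the second outside the disc, with $(x-x^*)^Tf(x)<0$ for $x\ne x^*$. Let $W$ be smooth, supported in the disc, and equal to $H_r^2$ near the origin. There we have $\nabla W^Tf=0$.

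For small $\kappa\ge0$, the function $H=|x-x^*|^2/2+\kappa W$ is strongly convex with minimum at $x^*$, and $\nabla H^Tf<0$ for $x\ne x^*$. Its gradient is a diffeomorphism, so we may take $u=f\circ(\nabla H)^{-1}$, $B=0$ and $G=I$. The closed loop vector field is $f$ for every such $\kappa$, so the stages do not depend on $\kappa$. Subtract the supposed balances for $\kappa>0$ and $\kappa=0$, at $x_0=0$ and for small $h$. We obtain $0=\E\,W(x_1)=h^{2r+2}\,\E\,\eta_r^2$. Thus $\eta_r=0$ almost surely for every $r$, which is impossible.
\end{proof}

\section{Worked Examples}\label{ex}
The following examples can be computed by hand. We report no numerical experiments and make no claim about efficiency.

\subsection{Harmonic Oscillator}
For $H=(q^2+p^2)/2$ and $u=0$, the method \eqref{two} gives
\[
\frac{H(x_1)}{H(x_0)}=\frac{1+h^2}{(1+\theta h^2)^2},
\]
whose integral over $[0,1]$ is one. By Jensen's inequality the logarithm of this factor has negative mean, so $H(x_n)\to0$ almost surely. Conservation in the mean therefore does not keep individual paths near their energy level for all time. For zigzags of degree at least $2s-1$ this effect is absent for quadratic $H$, by Theorem~\ref{order}.

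\subsection{Discharging Capacitor}
Let $m=1$, $H=x^2/2$, $B=0$, $G=1$ and $u=-y$. With $s=1$ and the zigzag $(0,1)$, the method is
\[
Y=x_0+\theta h(x_1-2Y),\qquad x_1=x_0-hY,\qquad y_1=Y .
\]
Solving for $Y$ gives
\[
D(\theta)=\frac{h\,x_0^2}{2(2+h)}\left(\frac{(1+h)^2}{\big(1+\theta h(2+h)\big)^2}-1\right).
\]
This has integral zero, and it vanishes at $\theta=1/(2+h)$.

\subsection{Controlled Pendulum with a Spring}
Take the canonical $B$, and
\[
H=\tfrac12p^2+\tfrac12q^2+1-\cos q,\qquad G=[0,1]^T,\qquad u=-y .
\]
We use $s=1$ and the zigzag $(0,\frac12,1,1)$. The Hessian is bounded, so a fixed small $h$ is admissible everywhere. To check observability take $\theta=1$, which gives the midpoint rule with output $(p_n+p_{n+1})/2$. If the first two outputs vanish, then $q_0=q_1=q_2$, $p_1=-p_0$ and
\[
2p_0=h(q_0+\sin q_0)=2p_1 .
\]
Hence $x_0=0$. By Theorem~\ref{stab}, the randomized method converges to the origin almost surely from every initial state.

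\section{Conclusion}\label{concl}
For constant matrices and input, the energy balance that no single Runge--Kutta method can satisfy holds exactly, for small steps, on average over a line segment of tableaux. Such segments exist in every order, and we have determined the growth of their stage number, for fixed weights, up to a constant factor. For general feedback, Runge--Kutta methods with stage outputs fail even in the mean, while a correction using first derivatives of the matrices and of the feedback law restores the balance. Under discrete observability, this mean balance gives an almost sure version of the stabilization theorem of \cite{CH}.

\appendix[Higher Order Sampled Methods]
\begin{proof}[Proof of Theorem~\ref{order}(a)]
For a zigzag and a polynomial $Q(\alpha,\beta)$, put
\[
\Lambda(Q):=\sum_k\eps_kQ(\alpha_k,\beta_k),\qquad\Lambda_*(Q):=Q(0,0)+\int_0^1\partial_\beta Q(t,t)\,dt .
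\]
For $Q=(\beta-\alpha)P$ we have $\mathcal{R}[P]=\Lambda(Q)-\Lambda_*(Q)$. So it suffices to make $\Lambda=\Lambda_*$ up to degree $d+1$. By \eqref{tele}, the two agree on polynomials in $\alpha$ alone or in $\beta$ alone. There remain the $K=d(d+1)/2$ mixed monomials $\alpha^i\beta^j$ with $i,j\ge1$ and $i+j\le d+1$. Let $\mathbf m:\R^2\to\R^K$ be the vector of these monomials.

Starting from the value $0$ at an even index, the four edges $0\to0\to\alpha\to\beta\to0$ contribute $\mathbf m(\alpha,\beta)$ to $\Lambda(\mathbf m)$. The four edges $0\to\beta\to\alpha\to0\to0$ contribute $-\mathbf m(\alpha,\beta)$. A final edge $0\to1$ contributes nothing. With $K$ blocks of each kind we have $N=8K+1$, and $\Lambda(\mathbf m)$ can be any element of $Z-Z$, where
\[
Z:=\{\mathbf m(\xi_1)+\dots+\mathbf m(\xi_K):\ \xi_l\in\R^2\}.
\]
No nonzero combination of mixed monomials is constant, so the first partial derivatives of $\mathbf m$, taken at all points, span $\R^K$. Choose $K$ of them that form a basis, at points $\xi_1,\dots,\xi_K$. The map defining $Z$ is a submersion there. Hence $Z$ has an interior point, and $Z-Z$ contains a neighbourhood of the origin. Scaling all points by $a>0$ multiplies the component $(i,j)$ by $a^{i+j}$. It follows that $Z-Z=\R^K$, and in particular it contains $\Lambda_*(\mathbf m)$.
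\end{proof}

\begin{proof}[Proof of Theorem~\ref{order}(b)]
All estimates below are uniform in $\theta$ and in $x_0$ from a compact set. Let $J$ be a compact interval containing all $t_k$. Call an $h$-dependent function on $J$ or $J^2$ \emph{slow} if its derivatives of order $i$ are $O(h^i)$ for each $i\ge0$. Products and smooth functions of slow functions are slow. If $\psi$ is slow and $P$ is a polynomial of degree $i\le d$ with bounded coefficients, then Taylor expansion of $\psi$ to degree $d-i$ gives
\begin{equation}\label{slow}
\mathcal{R}[P\psi]=O(h^{d+1-i}).
\end{equation}
The same estimate holds for the Gauss rule, with $2s-1$ in place of $d$.

Put $\chi(t):=h\sum_jL_j(t)\rho_j$ and
\[
Y(\alpha,\beta):=(1-\theta)\sigma(\alpha)+\theta\sigma(\beta)+\chi(\alpha)-\chi(\beta).
\]
Then $Y_k=Y(\alpha_k,\beta_k)$ and $Y(t,t)=\sigma(t)$. We write $\sigma[\alpha,\beta]=\int_0^1\dot\sigma((1-t)\alpha+t\beta)\,dt$ for the divided difference, and likewise for other polynomials. If $\sigma$ is slow, so are $\dot\sigma/h$ and $\sigma[\alpha,\beta]/h$.

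\emph{Step 1: the sampled gradients.} Let $v,\rho$ be any vectors for which $\sigma$ and $\chi$ are slow, and put $e_j:=g_j-\nabla H(X_j)$. For $0\le i<s$ we have $\sum_jc_j^i\ell_j(t)=t^i$. Hence $\sum_jc_j^iw_{kj}=\gamma_kP_i(\alpha_k,\beta_k)$, where $P_i$ is the divided difference of $t^{i+1}/(i+1)$. By \eqref{slow} and its Gauss analogue,
\[
\sum_jb_jc_j^ig_j=\int_0^1t^i\nabla H(\sigma)\,dt+O(h^{2s-i})=\sum_jb_jc_j^i\nabla H(X_j)+O(h^{2s-i}).
\]
Since the Vandermonde matrix is invertible, we conclude that
\begin{equation}\label{mom}
\sum_jb_jc_j^ie_j=O(h^{2s-i})\quad(0\le i<s),\qquad e_j=O(h^{s+1}).
\end{equation}

\emph{Step 2: the numerical solution is slow.} Consider the trial point $z^0=(v^0,0,0)$ with $v_j^0=\dot x(c_jh)$. Its polynomial $\sigma^0$ has degree at most $s$, and it is within $O(h^{s+1})$ of $x(th)$ on $J$ by the interpolation error bound. It is thus equally close to the Taylor polynomial of $x(th)$ of degree $s$, and so it is slow. By Step 1, at this point
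\[
F(X_j,g_j)=v_j^0+O(h^{s+1}).
\]
Keep $z^0$ fixed and regard $\delta_j$ as a function of $\theta$. It vanishes at $\theta=0$, as shown in the proof of Theorem~\ref{mean}. Differentiating \eqref{samples} gives
\[
b_j\,\partial_\theta\delta_j=b_j\nabla H(\sigma^0(1))-\sum_k\gamma_k\,\Xi(\alpha_k,\beta_k),
\]
where
\[
\Xi:=L_j[\alpha,\beta]\,\nabla H(Y)+\big((1-\theta)L_j(\alpha)+\theta L_j(\beta)\big)\nabla^2H(Y)\,\sigma^0[\alpha,\beta].
\]
Since $\Xi(t,t)$ is the derivative of $L_j(t)\nabla H(\sigma^0(t))$, we have $b_j\,\partial_\theta\delta_j=-\mathcal{R}[\Xi]$. The first term of $\Xi$ is a polynomial of degree $s-1$ times a slow function. The second is $h$ times a polynomial of degree $s$ times a slow function. By \eqref{slow}, $\delta_j=O(h^{s+1})$.

We have shown that $\Gamma(hz^0)-z^0=O(h^{s+1})$. The contraction property gives $z-z^0=O(h^{s+1})$ for the actual solution $z$. Thus $\sigma-\sigma^0$ and $\chi$ are polynomials of degree at most $s$ and size $O(h^{s+2})$. So $\sigma$ and $\chi$ are slow, and \eqref{mom} holds for the actual solution.

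\emph{Step 3: the local error.} Let $\Phi_t$ be the flow of $f$, and let $\Psi(t)$ be the Jacobian of $\Phi_{(1-t)h}$ at $\sigma(t)$. Differentiating $\Phi_{(1-t)h}(\sigma(t))$ gives the Alekseev--Gr\"obner formula
\[
x_1-x(h)=h\int_0^1\Psi(t)\big(\dot\sigma(t)/h-f(\sigma(t))\big)\,dt .
\]
The integrand is slow. Applying the Gauss rule, and then \eqref{eqv} and $e_j=O(h^{s+1})$, we get
\[
\begin{aligned}
x_1-x(h)&=h\sum_jb_j\Psi(c_j)\big(F(X_j,g_j)-F(X_j,\nabla H(X_j))\big)+O(h^{2s+1})\\
&=h\sum_jb_jM(c_j)e_j+O(h^{2s+1}),
\end{aligned}
\]
where $M:=\Psi\,F_g(\sigma,\nabla H(\sigma))$ is slow. Write $M(t)=\sum_{i<s}M_it^i+O(h^s)$ with $M_i=O(h^i)$. By \eqref{mom}, the last sum over $j$ is $O(h^{2s})$. Hence $x_1-x(h)=O(h^{2s+1})$.

\emph{Step 4: the defect.} By \eqref{sigma} and \eqref{samples},
\[
h\sum_jb_j\,g_j^Tv_j=\sum_k\nabla H(Y_k)^T\big(\sigma(t_k)-\sigma(t_{k-1})\big).
\]
Also $H(x_1)-H(x_0)=\int_0^1\nabla H(\sigma)^T\dot\sigma\,dt$. Therefore
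\[
D=-\mathcal{R}\big[\nabla H(Y)^T\sigma[\alpha,\beta]\big],
\]
which is $O(h^{d+2})$ by \eqref{slow}. If $H$ is a polynomial of degree $r$, the argument of $\mathcal{R}$ is a polynomial of degree at most $rs-1$. So $D=0$ whenever $rs\le d+1$.
\end{proof}

\end{document}
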